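# Separable effects in competing event settings with unmeasured common causes: exact identified sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stensrud et al. (2020) identified separable effects by a g-formula that allows for time-varying covariates and censoring. Their theorem rests on four dismissible component conditions, which generally fail when the event of interest and the competing event share an unmeasured cause. We determine exactly what a two-arm study reveals in that case. For any number of intervals and for discrete or continuous covariates, the identified set of the counterfactual risk is an interval with explicit endpoints. The endpoints depend on the fraction of each hazard that may be attributable to the unmeasured cause. They reduce to the g-formula when this fraction is zero, and remain sharp when it is unrestricted. We also obtain the sharp interval when the treatment components act monotonically. Finally, for finite covariates, we let the unmeasured cause and both components act on any chosen variables. We describe all compatible counterfactual laws by a linear system with 13 unknowns per observable history, and give a necessary and sufficient condition for point identification.

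## 1. Introduction

A therapy that lowers mortality can raise the risk of a nonfatal event simply by keeping patients alive. For example, an excess of kidney injury under intensive blood pressure therapy need not reflect harm to the kidneys. Separable effects [2], which build on the treatment decompositions of Robins and Richardson [3], address this ambiguity by asking what would happen if the components of the therapy were assigned separately.

Stensrud et al. [1, Theorem 1] showed that a two-arm study identifies these effects under four dismissible component conditions. In practice, the conditions require that the common causes of the two events be measured and that no covariate respond directly to both components. Randomization secures neither requirement. The sensitivity analysis in [1] relaxes a condition by asking the investigator to specify its violation at every time and covariate history.

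Graphical results show that point identification generally fails without such requirements [5, 6]. For the related conditional separable effects, it can be restored by proxies [7] or by an assumption of independent mechanisms [8]. The work closest to ours concerns bounds. Breum et al. [9] gave sharp bounds on separable effects with one or two confounded binary mediators, and showed that they match bounds for natural effects such as those of Sjölander [10]. Levis and Bonvini [11] bounded separable effects in a single-stage mediation problem where a measured covariate responds to both components and there is no unmeasured confounding. Neither paper treats event histories. General linear programming methods [12, 13] enumerate response types, whose number is exponential in the number of histories.

In this paper we extend the theorem of [1] in three ways.

- Theorem 1 allows unmeasured common causes of the two events and gives the identified set in closed form. The g-formula is a special case.
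- Theorem 2 does the same under monotonicity and gives the exact testable content of that assumption.
- Theorems 3 and 4 also drop the conditions on the covariates, when these take finitely many values. They give the identified set and determine when it is a single point.

Validity of our closed-form bounds follows from inequalities of the kind used by Peterson [14] and Makarov [15]. The main task is sharpness: an extremal law must assign events at each time without using covariates that are realized later.

Sections 2 and 3 describe the data and the estimands. Section 4 gives the closed-form results, and Section 5 treats general violations. Section 6 contains an example and Section 7 a discussion. Proofs are in the appendices.

## 2. Observed data structure

Let $L_0$ denote baseline covariates and $A\in\{0,1\}$ the treatment. In each interval $k=1,\dots,K$ we observe, in order, indicators $C_k$ of censoring, $D_k$ of the competing event and $Y_k$ of the event of interest, followed by covariates $L_k=(L_{A_D,k},L_{A_Y,k})$. The indicators are zero at baseline. Follow-up stops at the first event or at censoring. Covariates take values in standard Borel spaces, and overbars denote histories.

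For $r\in\{0,1\}$, define the observed hazards

$$d_k^r(\bar l_{k-1})=\Pr(D_k=1\mid C_k=D_{k-1}=Y_{k-1}=0,\bar L_{k-1}=\bar l_{k-1},A=r),$$

$$y_k^r(\bar l_{k-1})=\Pr(Y_k=1\mid C_k=D_k=Y_{k-1}=0,\bar L_{k-1}=\bar l_{k-1},A=r).$$

Let $f_k^r(\cdot\mid\bar l_{k-1})$ be the law of $L_k$ among those in arm $r$ who are uncensored and event-free. It factors into the law $f^r_{D,k}$ of $L_{A_D,k}$ and the law $f^r_{Y,k}$ of $L_{A_Y,k}$ given $L_{A_D,k}$. We usually suppress the history.

Any two hazard sequences $y,d$ define cumulative incidences

$$I_{Y,k}(y,d)=\sum_{s\le k}y_s(1-d_s)\prod_{j<s}(1-y_j)(1-d_j),\qquad I_{D,k}(y,d)=\sum_{s\le k}d_s\prod_{j<s}(1-y_j)(1-d_j).$$

All cumulative incidences are zero at $k=0$.

## 3. Separable effects

As in [1], the treatment has binary components $A_Y$ and $A_D$, and setting both to $r$ has the same result as setting $A=r$. Let $G$ be a hypothetical four-arm trial, without censoring, in which both components are randomized.

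Fix $a\ne b$. We call $(A_Y,A_D)=(a,b)$ the *target arm* and refer to $(r,r)$ as *arm $r$*. Our estimand is the risk

$$\nu_k=\Pr(Y_k^{a_Y=a,\,a_D=b}=1).$$

Each separable effect contrasts such a risk with the risk in arm $0$ or arm $1$. The latter risks are identified under the conditions below, so it suffices to find the identified set of $\nu_k$.

## 4. Identification of separable effects with unmeasured common causes

Consider the following conditions.

**1. Exchangeability and consistency.** The uncensored counterfactual history under $A=r$ is independent of $A$ given $L_0$. Its future is independent of $C_k$ given $A=r$ and the observed, uncensored, event-free past. When $A=r$, it agrees with the observed history until censoring.

**2. Positivity.** Both treatments, and remaining uncensored, have positive probability given the observed past. The laws $f_k^0$ and $f_k^1$ have the same null sets. The hazards $y_k^r,d_k^r$ are smaller than one.

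These are the corresponding conditions of [1], with the added convention that no measured history makes an event certain. They imply that arm $r$ of $G$ has the observed law of $L_0$, the hazards $y^r,d^r$ and the transitions $f^r$ ([4]; [1, Lemma 2]). We call a law for $G$ *compatible* if it has this property for $r=0,1$.

Conversely, every compatible law can underlie the observed data. To see this, generate the counterfactual histories from it, and then generate $A$ and censoring from their observed conditional laws using independent random numbers. The identified set of $\nu_k$ in a model is therefore its range over the compatible laws of that model.

**3. Dismissible component conditions given $U$.** There is an unmeasured variable $U$, whose joint law with $L_0$ is the same in all four arms, such that in $G$

$$Y_k\perp A_D\mid A_Y,\ D_k=Y_{k-1}=0,\ \bar L_{k-1},\ U,\tag{1}$$

$$D_k\perp A_Y\mid A_D,\ D_{k-1}=Y_{k-1}=0,\ \bar L_{k-1},\ U,\tag{2}$$

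$$L_{A_Y,k}\perp (A_D,U)\mid A_Y,\ D_k=Y_k=0,\ \bar L_{k-1},\ L_{A_D,k},\tag{3}$$

$$L_{A_D,k}\perp (A_Y,U)\mid A_D,\ D_k=Y_k=0,\ \bar L_{k-1}.\tag{4}$$

The conditions of [1] are the case of constant $U$. Here $U$ may take values in any standard Borel space, so it may be a whole unmeasured process. By (1) and (2), the hazards given $U=u$ can be written $y_k^{a_Y}(\bar l_{k-1},u)$ and $d_k^{a_D}(\bar l_{k-1},u)$.

**4. Attributable fractions.** For specified $\varepsilon_Y,\varepsilon_D\in[0,1]$ and all arguments,

$$y_k^r(\bar l_{k-1},u)\ge\alpha_k^r:=(1-\varepsilon_Y)\,y_k^r(\bar l_{k-1}),\qquad d_k^r(\bar l_{k-1},u)\ge\delta_k^r:=(1-\varepsilon_D)\,d_k^r(\bar l_{k-1}).\tag{5}$$

Thus moving everyone at risk to the safest level of $U$ would remove at most the stated fraction of the hazard. No upper limit is placed on the hazard of frail individuals, and $\varepsilon_Y=\varepsilon_D=1$ imposes no restriction at all. The parameters are similar in spirit to the proportion of unmeasured confounding of Bonvini and Kennedy [16].

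### 4.1 Two g-formulas for separable effects

Let $\mu$ be the law of $\bar l_{K-1}$ obtained by drawing $l_0$ from its observed law and then, at each $k$, drawing $l_{A_D,k}$ from $f^b_{D,k}$ and $l_{A_Y,k}$ from $f^a_{Y,k}$. In this notation, Theorem 1 of [1] states that when $U$ is constant,

$$\nu_k=\int I_{Y,k}(y^a,d^b)\,d\mu.\tag{6}$$

Along each covariate path, define the *residual hazards* and their incidences by

$$\tilde y_k^r=\frac{y_k^r-\alpha_k^r}{1-\alpha_k^r},\quad \tilde d_k^r=\frac{d_k^r-\delta_k^r}{1-\delta_k^r},\quad F^r_{Y,k}=I_{Y,k}(\tilde y^r,\tilde d^r),\quad F^r_{D,k}=I_{D,k}(\tilde y^r,\tilde d^r).\tag{7}$$

Put $M_k=F^a_{Y,k}+F^a_{D,k}$ and $N_k=F^b_{Y,k-1}+F^b_{D,k}$. With $x_+=\max(x,0)$, define

$$\begin{aligned}
R^-_{Y,k}&=\max_{1\le s\le k}(F^a_{Y,s}-N_s)_+,& R^+_{D,k}&=\min(N_k,\,1-R^-_{Y,k-1}),\\
R^-_{D,k}&=\max_{1\le s\le k}(F^b_{D,s}-M_{s-1})_+,& R^+_{Y,k}&=\min(M_k,\,1-R^-_{D,k}),
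\end{aligned}\tag{8}$$

all equal to zero at $k=0$. Let $\rho_s=\prod_{j\le s}(1-\delta^b_j)(1-\alpha^a_j)$ and

$$\Psi_k(R_Y,R_D)=\sum_{s\le k}\rho_{s-1}\big\{\delta_s^bR_{Y,s-1}+(1-\delta_s^b)\alpha_s^a(1-R_{D,s})\big\}+\rho_kR_{Y,k}.$$

The two formulas that replace (6) are

$$\nu_k^-=\int\Psi_k(R_Y^-,R_D^+)\,d\mu,\qquad \nu_k^+=\int\Psi_k(R_Y^+,R_D^-)\,d\mu.\tag{9}$$

**Theorem 1.** *Under conditions 1–4, the identified set of $\nu_k$ is $[\nu_k^-,\nu_k^+]$. Moreover, for every observed law satisfying positivity and every $t\in[0,1]$, a single compatible law satisfying (1)–(5) has $\nu_k=(1-t)\nu_k^-+t\nu_k^+$ for all $k\le K$.*

If $\varepsilon_Y=\varepsilon_D=0$, all terms in (8) vanish and both endpoints equal (6). Since a constant $U$ satisfies (5) with these values, this recovers the theorem of [1].

If $\varepsilon_Y=\varepsilon_D=1$, the residual hazards are the observed hazards. The sharp interval under confounding of unlimited strength is then $[\int R^-_{Y,k}\,d\mu,\ \int R^+_{Y,k}\,d\mu]$.

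### 4.2 Monotone components

In the blood pressure example, let $a=0$ and $b=1$, so that the target is intensive therapy without its renal component. One may believe that this component never protects the kidneys and that the other component never raises mortality. We express this as

$$\tilde y_k^a(\bar l_{k-1},u)\le\tilde y_k^b(\bar l_{k-1},u),\qquad \tilde d_k^b(\bar l_{k-1},u)\le\tilde d_k^a(\bar l_{k-1},u).\tag{10}$$

Here the residual hazards given $u$ are defined as in (7), with the same $\alpha_k^r$ and $\delta_k^r$. When $\varepsilon_Y=\varepsilon_D=1$, (10) orders the hazards themselves.

Call the realization of $D_k$ *step* $2k-1$ and that of $Y_k$ *step* $2k$. Writing $\Delta$ for an increment in $k$, set $S_0^r=1$ and

$$S^r_{2k-1}=1-F^r_{Y,k-1}-F^r_{D,k},\quad S^r_{2k}=1-F^r_{Y,k}-F^r_{D,k},\quad h_{2k-1}=\Delta F^a_{D,k},\quad h_{2k}=\Delta F^b_{Y,k}.$$

Starting from $\Gamma_{2K}=\min(S^a_{2K},S^b_{2K})$, compute backwards

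$$\Gamma_j=\min\big\{S_j^a,\ S_j^b,\ \operatorname{ess\,inf}(\Gamma_{j+1}+h_{j+1})\big\}.\tag{11}$$

For $j=2k$, the essential infimum is over $l_k$ given $\bar l_{k-1}$ under $\mu$. For odd $j$ it is omitted. Finally, let

$$B_j=\min_{i\le j}\Gamma_i,\qquad T_j=1-S_j^a-S_j^b+B_j.$$

**Theorem 2.** *Assume conditions 1 and 2. A compatible law satisfying (1)–(5) and (10) exists if and only if $\Gamma_0=1$. In that case the conclusions of Theorem 1 hold for this smaller model, with (8) replaced by*

$$R^-_{Y,k}=F^a_{Y,k},\quad R^+_{D,k}=T_{2k-1}-F^a_{Y,k-1},\quad R^-_{D,k}=F^b_{D,k},\quad R^+_{Y,k}=T_{2k}-F^b_{D,k}.\tag{12}$$

Note that $T_j\le1-\max(S_j^a,S_j^b)$. Hence, for $\varepsilon_Y=\varepsilon_D=1$, the width of the interval is at most

$$\int\min\big(F^b_{Y,k}-F^a_{Y,k},\ F^a_{D,k}-F^b_{D,k}\big)\,d\mu,$$

however strong the confounding. Because (11) runs backwards, follow-up after time $k$ can narrow the interval at $k$.

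## 5. General violations of the dismissible component conditions

Conditions (3) and (4) exclude effects of $U$ on the time-varying covariates, and they exclude covariates that respond to both components. We now allow both possibilities. Suppose that the covariates take finitely many values. We work within one level of $L_0$, since the levels do not constrain each other and can be averaged afterwards.

Arrange the partial histories in a rooted tree. The children $c$ of a node $v$ correspond to the possible values of the next variable, of which there are at least two. A leaf is a history that ends in an event or at the end of follow-up. Let $p^r(c)$ be the observed probability of $c$ given its parent among the uncensored in arm $r$, and assume $p^r(c)>0$.

The investigator makes two choices.

- Each internal node is *tied to $a$* if only $A_Y$ may act there, *tied to $b$* if only $A_D$ may act there, and *untied* if both may act.
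- A set $H$ of internal nodes, containing all untied nodes, lists where $U$ may act.

In the model $\mathcal M(H)$, the variable $U$ has the same law in all arms, and the transition law at each node depends on $(A_Y,A_D,U)$ only through the permitted arguments. The dismissible component conditions are the case $H=\emptyset$, with the nodes for $Y_k$ and $L_{A_Y,k}$ tied to $a$ and the rest tied to $b$.

For a node $w$, consider the edges $(v,c)$ on the path from the root to $w$. Let $P^r(w)$ be the product of $p^r(c)$ over the edges with $v\in H$. Let $Q(w)$ be the product over the other edges, each evaluated in the arm to which $v$ is tied.

Introduce nonnegative unknowns $x_v(\sigma)$ and $z_c(\sigma,\tau)$, where $\tau\subseteq\sigma\subseteq\{a,b\}$. Informally, $\sigma$ lists the observed arms in which an individual's history has so far coincided with their target history, and $\tau$ is the list one step later. For $r\in\{a,b\}$, write

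$$s_c^r=\sum_{\tau\ni r}x_c(\tau),\qquad t_c^r=\sum_{\tau\subseteq\sigma:\ r\in\sigma\setminus\tau}z_c(\sigma,\tau).$$

Impose the following constraints.

(a) At the root, $x(\{a,b\})=1$ and the other three entries vanish.

(b) If $v\notin H$, then $x_c=x_v$ for every child $c$.

(c) If $v\in H$, then $x_v(\sigma)=\sum_{c,\tau}z_c(\sigma,\tau)$ and $x_c(\tau)=\sum_\sigma z_c(\sigma,\tau)$, where $c$ ranges over the children of $v$.

(d) If $v\in H$, then for every child $c$ and each $r$,

$$s_c^r\le P^r(c),\qquad t_c^r\le\sum_{c'\ne c}\{P^r(c')-s^r_{c'}\},$$

where $c'$ ranges over the other children. Moreover, $t_c^r=0$ if $v$ is tied to $r$.

**Theorem 3.** *The target-arm laws of the compatible members of $\mathcal M(H)$ are exactly those that give each leaf $w$ probability $Q(w)\sum_\sigma x_w(\sigma)$, for some nonnegative solution of (a)–(d).*

Sharp bounds on $\nu_k$ thus solve a linear program with at most $4+9=13$ unknowns per node. Enumerating response types would require at least $2^{|H|}$ unknowns. The saving is analogous to that of the sequence form for extensive games [17].

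To decide when the bounds coincide, let $p^*(c)=p^r(c)$ if the parent of $c$ is tied to $r$, and $p^*(c)=p^a(c)$ if it is untied. Let $V$ equal $Y_k$ at the leaves, and set $V(v)=\sum_cp^*(c)V(c)$ at internal nodes. With the ties of [1], $V(\mathrm{root})$ is the g-formula.

Call $v\in H$ *exposed* unless all nodes of $H$ on the path from the root to $v$, including $v$, are tied to the same arm.

**Theorem 4.** *In $\mathcal M(H)$, the risk $\nu_k$ is point identified at the given observed law if and only if $V$ is constant on the children of each exposed node. In that case $\nu_k=V(\mathrm{root})$. Otherwise $V(\mathrm{root})$ is an interior point of the identified interval.*

Exposed nodes play the role of the recanting districts of Shpitser [5]. That criterion decides identification over a whole model, whereas Theorem 4 decides it at each observed law.

## 6. Numerical example

Let $K=2$, with no covariates and the following hypothetical probabilities of a first event.

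| Arm | $D$ at 1 | $Y$ at 1 | $D$ at 2 | $Y$ at 2 |
|---|---|---|---|---|
| $a$ | 0.10 | 0.05 | 0.02 | 0.10 |
| $b$ | 0.04 | 0.12 | 0.06 | 0.05 |

The g-formula gives $\nu_1\approx0.053$. With $\varepsilon_Y=\varepsilon_D=0.1$, Theorem 1 gives approximately $[0.0495,0.0634]$. With $\varepsilon_Y=\varepsilon_D=1$, it gives $[0.01,0.15]$.

Now add monotonicity to the unrestricted model. The first interval alone yields $[0.05,0.11]$. Using both intervals, $(\Gamma_0,\dots,\Gamma_4)=(1,0.90,0.80,0.78,0.73)$, and the identified set shrinks to $[0.05,0.07]$.

## 7. Discussion

The g-formula of [1] is one member of a family of sharp results that covers unmeasured confounding of any strength. The endpoints (9) require only the hazards and covariate laws that already appear in (6). Each bounding curve is attained by a single law, so the bounds are also sharp for nonnegatively weighted sums of risks, such as restricted mean time lost.

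The closed forms rely on (3) and (4), while Section 5 relies on finite covariates and positive transition probabilities. We have not treated inference, which must account for the maxima in (8) and the essential infima in (11).

## References

1. M. J. Stensrud, M. A. Hernán, E. J. Tchetgen Tchetgen, J. M. Robins, V. Didelez, J. G. Young. Generalized interpretation and identification of separable effects in competing event settings. arXiv:2004.14824, 2020. Revised as A generalized theory of separable effects in competing event settings, *Lifetime Data Anal.* 27, 2021. Numbering follows the 2020 preprint.
2. M. J. Stensrud, J. G. Young, V. Didelez, J. M. Robins, M. A. Hernán. Separable effects for causal inference in the presence of competing events. *J. Amer. Statist. Assoc.* 117, 2022.
3. J. M. Robins, T. S. Richardson. Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*, 2010.
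4. J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7, 1986.
5. I. Shpitser. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science* 37, 2013.
6. J. M. Robins, T. S. Richardson, I. Shpitser. An interventionist approach to mediation analysis. arXiv:2008.06019, 2020.
7. C. Park, M. J. Stensrud, E. J. Tchetgen Tchetgen. Proximal causal inference for conditional separable effects. arXiv:2402.11020, 2024.
8. M. Piccininni, M. J. Stensrud. Effects conditional on post-treatment events generated by independent mechanisms. arXiv:2604.21837, 2026.
9. M. S. Breum, V. Didelez, E. E. Gabriel, M. C. Sachs. Bounds for causal mediation effects. arXiv:2512.11549, 2025.
10. A. Sjölander. Bounds on natural direct effects in the presence of confounded intermediate variables. *Stat. Med.* 28, 2009.
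11. A. W. Levis, M. Bonvini. Sharp mediation analysis with recanting witnesses. arXiv:2612.15458, 2026.
12. A. Balke, J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *Proc. UAI*, 1994.
13. M. C. Sachs, G. Jonzon, A. Sjölander, E. E. Gabriel. A general method for deriving tight symbolic bounds on causal effects. *J. Comput. Graph. Statist.* 32, 2023.
14. A. V. Peterson. Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. *Proc. Natl. Acad. Sci. USA* 73, 1976.
15. G. D. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.* 26, 1982.
16. M. Bonvini, E. H. Kennedy. Sensitivity analysis via the proportion of unmeasured confounding. *J. Amer. Statist. Assoc.* 117, 2022.
17. B. von Stengel. Efficient computation of behavior strategies. *Games Econom. Behav.* 14, 1996.
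18. D. Gale. A theorem on flows in networks. *Pacific J. Math.* 7, 1957.

## Appendix A. Proof of Theorem 1

For brevity, we call the competing event *death*.

By positivity, $\mu$ has the same null sets as the covariate path laws generated by $f^0$ and by $f^1$. In a compatible law, the covariate transitions in (3) and (4) therefore agree $\mu$-almost everywhere with the observed ones. By induction on $k$, the target arm has the transitions that define $\mu$.

It remains to choose the law $\pi(du\mid l_0)$ of $U$ and the residual hazards $\tilde y_k^r(\bar l_{k-1},u)$ and $\tilde d_k^r(\bar l_{k-1},u)$. Condition (5) says exactly that these lie in $[0,1]$. Any such choice, combined with the observed covariate transitions, defines a four-arm law satisfying (1)–(5).

Fix a path $\bar l=\bar l_{K-1}$. Given $u$, let $X^r$ and $W^r$ be times in $\{1,\dots,K,\infty\}$ with hazards $\tilde y^r(\bar l,u)$ and $\tilde d^r(\bar l,u)$. Take $(X^0,X^1)$ independent of $(W^0,W^1)$ given $u$. Let $\mathbb P$ denote their law after averaging over $\pi(du\mid l_0)$, and put

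$$R_{Y,k}=\mathbb P(X^a\le k,\ X^a<W^b),\qquad R_{D,k}=\mathbb P(W^b\le k,\ W^b\le X^a).$$

These times are only a device for computing. They involve no additional assumption.

**Lemma 1.** *The four-arm law is compatible if and only if, for $\mu$-almost every path and all $r,k$,*

$$\mathbb P(X^r\le k,\ X^r<W^r)=F^r_{Y,k},\qquad \mathbb P(W^r\le k,\ W^r\le X^r)=F^r_{D,k}.\tag{13}$$

*Its target risk is $\nu_k=\int\Psi_k(R_Y,R_D)\,d\mu$.*

*Proof.* We have $1-y_j^r(u)=(1-\alpha_j^r)\{1-\tilde y_j^r(u)\}$, and likewise for death. The terms $\alpha_j^r,\delta_j^r$ and the covariate transitions do not involve $u$. Hence, in arm $r$, the law of $U$ among those at risk for $D_k$ with history $\bar l_{k-1}$ is proportional to

$$\pi(du\mid l_0)\prod_{j<k}\{1-\tilde y_j^r(u)\}\{1-\tilde d_j^r(u)\}.$$

The hazard of $D_k$ given the measured past is therefore

$$\delta_k^r+(1-\delta_k^r)\,\mathbb P(W^r=k\mid W^r\ge k,\ X^r\ge k).$$

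In the same way, that of $Y_k$ is $\alpha_k^r+(1-\alpha_k^r)\,\mathbb P(X^r=k\mid X^r\ge k,\ W^r>k)$. These equal the observed hazards exactly when the two conditional probabilities equal $\tilde d_k^r$ and $\tilde y_k^r$ of (7). This is equivalent to (13).

Next, since the covariate transitions do not involve $u$,

$$\nu_k=\iint I_{Y,k}\{y^a(u),d^b(u)\}\,\pi(du\mid l_0)\,\mu(d\bar l).$$

Let $X^\circ,W^\circ$ be further independent times with hazards $\alpha^a,\delta^b$. The inner integral is the probability that $\min(X^a,X^\circ)$ is at most $k$ and is smaller than $\min(W^b,W^\circ)$. Condition on the following exhaustive cases, where $s\le k$.

| Case | Probability | Conditional probability of the event |
|---|---|---|
| $W^\circ=s\le X^\circ$ | $\rho_{s-1}\delta_s^b$ | $R_{Y,s-1}$ |
| $X^\circ=s<W^\circ$ | $\rho_{s-1}(1-\delta_s^b)\alpha_s^a$ | $1-R_{D,s}$ |
| $X^\circ,W^\circ>k$ | $\rho_k$ | $R_{Y,k}$ |

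Summing gives $\Psi_k(R_Y,R_D)$. ∎

**Lemma 2.** *If (13) holds, then $R^-_{Y,k}\le R_{Y,k}\le R^+_{Y,k}$ and $R^-_{D,k}\le R_{D,k}\le R^+_{D,k}$, with the limits given by (8).*

*Proof.* By (13),

$$R_{Y,s}\le\mathbb P(X^a\le s)\le M_s,\qquad R_{D,s}\le\mathbb P(W^b\le s)\le N_s.$$

The last inequality uses that $X^b<W^b\le s$ forces $X^b\le s-1$. The same reasoning for the pair $(X^a,W^b)$ gives

$$F^a_{Y,s}\le\mathbb P(X^a\le s)\le R_{Y,s}+R_{D,s},\qquad F^b_{D,s}\le\mathbb P(W^b\le s)\le R_{D,s}+R_{Y,s-1}.$$

Thus $R_{Y,s}\ge F^a_{Y,s}-N_s$ and $R_{D,s}\ge F^b_{D,s}-M_{s-1}$. Both sequences are nonnegative and nondecreasing, which proves the lower limits. The upper limits then follow from the first display and $R_{Y,k}+R_{D,k}\le1$. ∎

**Lemma 3.** *There is a choice of $\pi$ and residual hazards satisfying (13) with $(R_Y,R_D)=(R_Y^-,R_D^+)$ at all times and on all paths. There is another with $(R_Y,R_D)=(R_Y^+,R_D^-)$.*

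*Proof.* Let $U$ be uniform on $[0,1]$ and independent of $L_0$. The residual hazards will be indicators of sets. We maintain the sets $E^a,E^b,E^*$ of points $u$ that have had no residual event in arm $a$, arm $b$ and the target arm. Initially all three equal $[0,1]$.

To *take mass $m$* from an ordered list of sets means to use the sets in order, each from left to right, until Lebesgue measure $m$ is reached. In interval $k$, perform four operations.

1. Take mass $\Delta F^b_{D,k}$ from $E^b\cap E^*\cap E^a$, then from the rest of $E^b\cap E^*$, then from the rest of $E^b$. Remove it from $E^b$. Let $\tilde d_k^b(u)$ indicate the complement of the updated $E^b$, and replace $E^*$ by $E^*\cap E^b$.
2. Take mass $\Delta F^a_{D,k}$ from $E^a\cap E^*$, then from the rest of $E^a$. Let $\tilde d_k^a(u)$ indicate this set, and remove it from $E^a$.
3. Take mass $\Delta F^a_{Y,k}$ from $E^a\setminus E^*$, then from $E^a\cap E^*$. Let $\tilde y_k^a(u)$ indicate this set, and remove it from $E^a$ and $E^*$.
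4. Take mass $\Delta F^b_{Y,k}$ in the order of operation 1. Let $\tilde y_k^b(u)$ indicate this set, and remove it from $E^b$.

Enough mass is always available because $F^r_{Y,k}+F^r_{D,k}\le1$. Equation (13) holds by construction. Each hazard uses only increments from its own and earlier steps, so it does not depend on future covariates.

The hazards are also jointly measurable. Indeed, the leftmost part of mass $m$ of a set $E$ is $\{u\in E:|E\cap[0,u]|\le m\}$, and Fubini's theorem applies.

*The event of interest.* Suppose $R_{Y,k}>R_{Y,k-1}$. Then operation 3 of interval $k$ exhausts $E^a\setminus E^*$ and takes positive mass from $E^a\cap E^*$. During operations 2 and 3 we have $E^*\subseteq E^b$, so $E^a\cap E^*$ is the intersection of all three sets. This intersection only shrinks, so it had positive measure after every earlier operation. Hence every earlier operation 1, 2 or 4 used only its first choice.

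It follows that the whole mass $N_k$ removed so far from $E^b$ came from the triple intersection. This mass left $E^*$ in the same or the next operation, while still in $E^a$. Nothing else has entered $E^a\setminus E^*$, and mass has left that set only through operation 3.

Since $E^a\setminus E^*$ is now exhausted, operation 3 has so far taken $N_k$ from it and $R_{Y,k}$ from $E^a\cap E^*$. Thus $R_{Y,k}=F^a_{Y,k}-N_k$ whenever $R_Y$ increases at $k$. Consequently $R_{Y,k}\le R^-_{Y,k}$ for all $k$.

*Death.* Consider the sets just after operation 1 of interval $k$. If $E^*$ is null, then $R_{D,k}=1-R_{Y,k-1}\ge1-R^-_{Y,k-1}$. Otherwise $E^*\cap E^b$ has never been exhausted. All mass removed from $E^b$ then came from $E^*$ and died in the target arm, so $R_{D,k}=N_k$. In both cases $R_{D,k}\ge R^+_{D,k}$.

Lemma 2 turns these inequalities into equalities, which proves the first claim.

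For the second claim, exchange $Y$ with $D$ and $a$ with $b$. Regroup the steps so that new interval $k=1,\dots,K+1$ consists of the old $Y_{k-1}$ step followed by the old $D_k$ step, with zero increments at $Y_0$ and $D_{K+1}$. Then $N_k$ becomes $M_{k-1}$, and the first line of (8) becomes the second. The order of the steps is unchanged, so the hazards still do not depend on future covariates. ∎

*Proof of Theorem 1.* The function $\Psi_k$ is nondecreasing in $R_Y$ and nonincreasing in $R_D$. Lemmas 1 and 2 therefore give $\nu_k^-\le\nu_k\le\nu_k^+$. Lemma 3 attains each endpoint for all $k$ at once.

Now add to $U$ an independent coin that selects the second construction with probability $t$. This preserves (13). Since $\Psi_k$ is affine, the resulting risk is $(1-t)\nu_k^-+t\nu_k^+$. ∎

## Appendix B. Proof of Theorem 2

*Validity.* By (10), we may generate $X^a,X^b$ from one sequence of uniform variables and $W^a,W^b$ from an independent sequence, so that

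$$X^b\le X^a,\qquad W^a\le W^b.$$

Say that an arm *ends* at its first residual event. Let $\beta_j$ be the $\mathbb P$-probability that neither arm $a$ nor arm $b$ has ended by step $j$. It depends only on covariates that precede step $j$, and $\beta_j\le\min(S_j^a,S_j^b)$ by (13).

If the first of the four times falls at a $D$ step, arm $a$ has a death at that step. If it falls at a $Y$ step, arm $b$ has the event of interest there. Hence $\beta_j\le\beta_{j+1}+h_{j+1}$.

Backward induction in (11) gives $\beta_j\le\Gamma_j$ almost everywhere. As $\beta_0=1$ and $\beta_j$ is nonincreasing, we obtain $\Gamma_0=1$ and $\beta_j\le B_j$.

By the ordering of the times, the target arm ends no earlier than either observed arm. Its probability of having ended by step $j$ is thus at most $1-S_j^a-S_j^b+\beta_j\le T_j$. That is,

$$R_{Y,k-1}+R_{D,k}\le T_{2k-1},\qquad R_{Y,k}+R_{D,k}\le T_{2k}.$$

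The ordering also gives $R_{Y,k}\ge F^a_{Y,k}$ and $R_{D,k}\ge F^b_{D,k}$. Together these inequalities prove the four limits in (12).

*Sharpness.* Suppose $\Gamma_0=1$. Then $B_0=1$, and on almost every path (11) implies

$$B_j\le\min(S_j^a,S_j^b),\qquad 0\le B_{j-1}-B_j\le h_j.\tag{14}$$

For the last inequality, note that $B_j=\min(B_{j-1},\Gamma_j)$ and $\Gamma_j\ge\Gamma_{j-1}-h_j\ge B_{j-1}-h_j$. On the null set of paths where (14) fails, set all residual hazards to zero from the first failure onward.

Let $U$ be uniform. We construct event-free sets $E^a,E^b$ with $|E^r|=S_j^r$ and $|E^a\cap E^b|=B_j$ after step $j$.

At a $Y$ step $j$, first assign the events of arm $b$. Take mass $B_{j-1}-B_j$ from $E^a\cap E^b$ and the remainder of $h_j$ from $E^b\setminus E^a$. The remainder is nonnegative by (14), and it fits because $B_j\le S_j^b$. Then take the events of arm $a$, of mass $S^a_{j-1}-S^a_j$, from the updated set $E^a\setminus E^b$. This set has measure $S^a_{j-1}-B_j$, which suffices because $B_j\le S_j^a$. At a $D$ step, proceed in the same way with $a$ and $b$ exchanged.

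By induction, every point of $E^a\setminus E^b$ has had the event of interest in arm $b$, and every point of $E^b\setminus E^a$ has died in arm $a$. Therefore:

- an event of interest in arm $a$ implies one in arm $b$ at the same or an earlier time;
- a death in arm $b$ implies one in arm $a$ at the same or an earlier time.

Let $X^b$ be the time of the event of interest in arm $b$ and $W^a$ the time of death in arm $a$. Here and below, a time is $\infty$ if it does not occur. Define the other two times in one of two ways.

- *Upper endpoint.* Let $W^b$ be the time of death in arm $b$. Let $X^a$ be the first $k$ such that both arms have ended by step $2k$, arm $b$ with the event of interest.
- *Lower endpoint.* Let $X^a$ be the time of the event of interest in arm $a$. Let $W^b$ be the first $k$ such that both arms have ended by step $2k-1$, arm $a$ with death.

By the two implications, each choice reproduces the constructed histories of both arms and satisfies $X^b\le X^a$ and $W^a\le W^b$. The residual hazards $1\{X^r\le k\}$ and $1\{W^r\le k\}$ use no future covariates and satisfy (10) and (13).

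Both arms have ended by step $j$ with probability $T_j$. Hence the first choice gives $R_{D,k}=F^b_{D,k}$ and $R_{Y,k}=T_{2k}-F^b_{D,k}$. The second gives $R_{Y,k}=F^a_{Y,k}$ and $R_{D,k}=T_{2k-1}-F^a_{Y,k-1}$. Lemma 1 and the mixture argument of Appendix A complete the proof. ∎

## Appendix C. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Take a compatible law in $\mathcal M(H)$. Add to $U$ one independent uniform variable for each node of $H$, and use it to generate the transition there in every arm. Transitions at nodes of $H$ are now deterministic given $U$. At a node tied to $r$, the target arm and arm $r$ use the same map.

Let $E_w^r$ be the set of $u$ for which, in arm $r$, the transitions at all strict ancestors of $w$ in $H$ lead towards $w$. Define $E_w^*$ likewise for the target arm. Outside $H$ the transitions do not involve $U$, so they equal the observed ones. It follows that $\Pr(U\in E_w^r)=P^r(w)$, and that the target arm reaches $w$ with probability $Q(w)\Pr(U\in E_w^*)$.

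For $u\in E_v^*$, call $\{r:u\in E_v^r\}$ its *label* at $v$. Let $x_v(\sigma)$ be the mass of the points of $E_v^*$ with label $\sigma$. Let $z_c(\sigma,\tau)$ be the mass of the points of $E_c^*$ with label $\sigma$ at the parent and label $\tau$ at $c$.

Constraints (a)–(c) are immediate, and $s_c^r=\Pr(U\in E_c^*\cap E_c^r)\le P^r(c)$. The points counted by $t_c^r$ move to $c$ in the target arm and to a different child in arm $r$. They lie in $\bigcup_{c'\ne c}(E^r_{c'}\setminus E^*_{c'})$, and there are none if the parent is tied to $r$. This proves (d).

Conversely, take a nonnegative solution of (a)–(d) and let $U$ be uniform. Working down from the root, we construct sets with $|E_v^r|=P^r(v)$ and label masses $x_v$. At $v\notin H$, pass the sets unchanged to each child and use the observed transitions.

At $v\in H$, split the points of $E_v^*$ with label $\sigma$ into pieces of masses $z_c(\sigma,\tau)$. Send each piece to $c$ in the target arm and in every arm $r\in\tau$.

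Now fix $r$. Each child $c$ still needs mass $P^r(c)-s_c^r\ge0$ in arm $r$, and these demands add up to the unassigned mass of $E_v^r$. The unassigned points consist of $E_v^r\setminus E_v^*$, which may go to any child, and, for each $c$, a group of mass $t_c^r$ that must avoid $c$.

By the supply–demand theorem [18], an assignment exists if every collection of groups has total mass at most the demand of the children it can reach. A collection reaches every child unless it consists of a single restricted group. In that case the requirement is the second inequality of (d). The assignment therefore exists, and it gives each child the required sets and labels.

If $v$ is tied to $r$, then $t_c^r=0$ for all $c$. The target arm and arm $r$ thus agree on $E_v^*\cap E_v^r$ and can be given a common transition map. Define all remaining values of the maps arbitrarily. The result is a compatible member of $\mathcal M(H)$ with the stated target law. ∎

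*Proof of Theorem 4.* For any compatible law, telescoping along the target history gives

$$\nu_k-V(\mathrm{root})=\sum_v\ \sum_{c\text{ child of }v}\Pr(\text{target reaches }c)\,\{V(c)-V(v)\}.\tag{15}$$

At a node $v$ that is not exposed, the target transition is $p^*$. This is clear for $v\notin H$. For $v\in H$, there is an $r$ with $E_v^*=E_v^r$ and $E_c^*=E_c^r$ for every child, so the transition is $p^r=p^*$. Such nodes contribute zero to (15). If $V$ is constant on the children of each exposed node, those nodes also contribute zero. This proves sufficiency.

Otherwise, choose an exposed node $v$ and a vector $\zeta$ on its children with $\sum_c\zeta(c)=0$ and $\sum_c\zeta(c)V(c)\ne0$. Start from the law in which $U$ has no effect and the target transitions are $p^*$. We modify it using a small $\theta$ of either sign.

If $v$ is untied, change only the target transition at $v$, to $p^*+\theta\zeta$.

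If $v$ is tied to $r$, it has a strict ancestor $v'\in H$ that is not tied to $r$. Let $c'$ be the child of $v'$ that leads to $v$, and let $U=\pm1$ with equal probabilities. Choose a small vector $\xi$ on the children of $v'$ with sum zero and $\xi(c')\ne0$, and put $m=\xi(c')/p^r(c')$. Make two changes:

- At $v'$, use the transition $p^r+U\xi$ in arm $r$. The target arm and the other observed arm keep their transitions, which is permitted because $v'$ is not tied to $r$.
- At $v$, use the transition $p^r+\theta(1-U/m)\zeta$ in arm $r$ and in the target arm.

In arm $r$, the mean of $U$ is $0$ on reaching $v'$ and $m$ on reaching $v$. Both observed transitions are therefore unchanged, and the law is compatible. In the target arm, the mean of $U$ on reaching $v$ is $0$, so the transition there becomes $p^*+\theta\zeta$. No other target transition changes.

In both cases, (15) shows that $\nu_k-V(\mathrm{root})$ is a nonzero constant times $\theta$. Hence $V(\mathrm{root})$ is interior to the identified set, which is an interval by Theorem 3. ∎
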